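\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{bm}
\usepackage{bbm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb{E}}
\newcommand{\head}[1]{\vspace*{0.2cm}\noindent{\bf #1}}

\begin{document}
\title{A Short Proof of the Worst-Case Attack for the GLRT Defense}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized likelihood ratio test (GLRT) defends a classifier by estimating the adversarial perturbation along with the class. For binary Gaussian hypothesis testing with an $\ell_\infty$ attack budget, Puranik, Madhow and Pedarsani showed that a fixed sign vector is a worst-case attack on this defense, whether or not the adversary sees the noise. Their proof differentiates a piecewise quadratic cost in nine cases for each sign of the signal. We obtain the result from a single chord inequality for convex functions, with no cases and no derivatives. The proof holds for all class means, noise distributions and decision thresholds. We also give short proofs of the two accompanying asymptotic results. Completing a square shows that the GLRT attains the minimax error exponent at high SNR, and a pair of slope bounds determines exactly when Lindeberg's condition holds. An example shows that high dimension alone cannot replace high SNR.
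\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{S}{mall}, deliberate changes to the input of a classifier can alter its decision~\cite{szegedy,goodfellow}. Testing a defense against a few attacks says little about its robustness, since a stronger attack may have been missed. Models in which the strongest attack can be written down are therefore valuable, especially when the defense is nonlinear.

Puranik, Madhow and Pedarsani~\cite{pmp} provide such a model. They apply the Generalized Likelihood Ratio Test (GLRT) to two Gaussian classes with means $\bm{\mu}_0$ and $\bm{\mu}_1$, against an adversary who can move each coordinate by at most $\epsilon$. Their main result~\cite[Prop.~2]{pmp} is that, when class $0$ is true, the attack $-\epsilon\sign(\bm{\mu}_0-\bm{\mu}_1)$ causes an error whenever any admissible attack does. Knowledge of the noise is thus of no use to the adversary.

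In this paper, we show that this result follows from convexity alone. The idea is as follows. Two hypotheses and two competing attacks produce four residuals in each coordinate. When one of the attacks is the sign attack, these have the form $x$, $x+a$, $x+b$, $x+a+b$ with $ab\geq 0$. A convex cost charges the outer two points at least as much, in total, as the inner two. Summed over coordinates, this says that the sign attack is at least as harmful as its competitor.

\head{Contributions:}
\begin{itemize}
\item We prove the worst-case attack result in full from the chord inequality just described (Sec.~\ref{sec:worst}). This replaces both the proof of \cite[Prop.~2]{pmp} and the case analysis of \cite[App.~B]{pmp} on which it rests. The minimum distance and minimax rules, treated separately in~\cite{pmp}, become special cases.
\item We turn the approximate high SNR comparison with the minimax rule in~\cite{pmp} into a bound valid for every dimension and noise level (Sec.~\ref{sec:minimax}). Two stronger forms of this comparison are shown to be false (Sec.~\ref{sec:examples}).
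\item We verify Lindeberg's condition, under a necessary and sufficient hypothesis, for both families of random variables used in~\cite{pmp} (Sec.~\ref{sec:clt}). One argument covers both, without truncated Gaussian moments or Mills' ratio.
\end{itemize}

\noindent
{\bf Notation:}
Vectors are in boldface, $\mathbf{x}[i]$ is the $i$th coordinate of $\mathbf{x}$, and $\|\cdot\|$ is the Euclidean norm. Scalar functions act on vectors coordinate by coordinate, with $\sign(0)=0$ and $x_+=\max(x,0)$. We write $\Phi$ for the standard Gaussian distribution function and $Q=1-\Phi$.

\section{Related Work}
\label{sec:related}

The GLRT defense was proposed in~\cite{pmp_conf} and analyzed further in~\cite{pmp}, which contains the only earlier proof of the worst-case attack that we know of. Our references to~\cite{pmp} are to its arXiv version of December 2021. We keep its strategy of fixing the noise and comparing attacks coordinate by coordinate. The comparison is made there by determining which of three pieces of the cost contains each of two residuals, discarding the impossible combinations, and checking the sign of a derivative in the others. It is this step that we eliminate.

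Sign attacks are well known to be optimal against linear classifiers~\cite{goodfellow}. Closer to our setting, Vor\'a\v{c}ek and Hein~\cite{voracek} use the same corner of the $\ell_\infty$ ball to certify nearest prototype classifiers with $\ell_p$ distances, a family which does not include the GLRT cost. The chord inequality that we use is classical, and is associated with Wright~\cite{wright}. In statistics, it appears as the monotone likelihood ratio property of log-concave location families~\cite[Prop.~2.3]{saumard}. Our contribution is to notice that it applies to the GLRT, whose cost remains convex after the perturbation is optimized out.

The minimax rule and its risk are due to Bhagoji, Cullina and Mittal~\cite{bhagoji}; see also~\cite{dobriban,dan}, and~\cite{gjn} for tests between convex sets of Gaussian means. For convex cones, the GLRT is compared with minimax tests in~\cite{wei}. Our asymptotic arguments use two standard devices, Chernoff bounding and symmetrization by an independent copy.

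\section{GLRT-Based Defense}
\label{sec:model}

The observation $\mathbf{X}\in\mathbb{R}^d$ is modeled as
\begin{equation*}
\mathcal{H}_k:\ \mathbf{X}=\bm{\mu}_k+\mathbf{e}+\mathbf{N},\qquad \mathbf{N}\sim\mathcal{N}(\bm{0},\sigma^2I_d),
\end{equation*}
where $\sigma>0$. An attack $\mathbf{e}$ is \emph{admissible} if $\|\mathbf{e}\|_\infty\leq\epsilon$. The GLRT selects the class with the smallest cost
\begin{align}
C_k(\mathbf{X})&=\min_{\|\mathbf{u}\|_\infty\leq\epsilon}\|\mathbf{X}-\bm{\mu}_k-\mathbf{u}\|^2\label{eqn:min}\\
&=\sum_{i=1}^d h\big(\mathbf{X}[i]-\bm{\mu}_k[i]\big),\label{eqn:cost}
\end{align}
where $h(x)=(|x|-\epsilon)_+^2$ is the squared distance from $x$ to $[-\epsilon,\epsilon]$. As the square of a nonnegative convex function, $h$ is convex. In the notation of~\cite{pmp}, $h=g_\epsilon^2$, where $g_\epsilon(x)=\sign(x)(|x|-\epsilon)_+$ is the double-sided ReLU.

\head{Adversary models:}
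The adversary knows the means and the true hypothesis. A \emph{noise-aware} adversary also sees $\mathbf{N}$, and seeks an error for each realization. A \emph{noise-agnostic} adversary does not, and maximizes the error probability averaged over $\mathbf{N}$.

\section{Binary Gaussian Hypothesis Testing}
\label{sec:binary}

For two classes, let $D=C_1-C_0$. The GLRT decides $\mathcal{H}_0$ if $D(\mathbf{X})>0$ and $\mathcal{H}_1$ if $D(\mathbf{X})<0$. Ties may go to a fixed class or be settled by an independent coin.

\subsection{Worst-case attack through convexity}
\label{sec:worst}

The following is the main result of~\cite{pmp}. Its proof uses nothing about $h$ except convexity.

\begin{proposition}
\label{prop:worst}
Let $\mathbf{e}^*=-\epsilon\sign(\bm{\mu}_0-\bm{\mu}_1)$. For every noise realization $\mathbf{N}$ and every admissible $\mathbf{e}$,
\begin{equation}
D(\bm{\mu}_0+\mathbf{e}^*+\mathbf{N})\leq D(\bm{\mu}_0+\mathbf{e}+\mathbf{N}).
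\label{eqn:main}
\end{equation}
For both noise-aware and noise-agnostic adversaries, $\mathbf{e}^*$ is a worst-case attack under $\mathcal{H}_0$, and $-\mathbf{e}^*$ is one under $\mathcal{H}_1$.
\end{proposition}

\begin{IEEEproof}
Fix a coordinate $i$, and set
\begin{equation*}
x=\mathbf{N}[i]+\mathbf{e}^*[i],\quad a=\bm{\mu}_0[i]-\bm{\mu}_1[i],\quad b=\mathbf{e}[i]-\mathbf{e}^*[i].
\end{equation*}
Since $ab=a\,\mathbf{e}[i]+\epsilon|a|\geq0$, the points $x+a$ and $x+b$ lie between $x$ and $x+a+b$. On that interval, $h$ lies below its chord $L$. As $L$ is affine, $L(x+a)+L(x+b)=L(x)+L(x+a+b)$. Hence $h(x+a)+h(x+b)\leq h(x)+h(x+a+b)$, that is,
\begin{equation}
h(x+a)-h(x)\leq h(x+a+b)-h(x+b).
\label{eqn:chord}
\end{equation}
By (\ref{eqn:cost}), summing (\ref{eqn:chord}) over $i$ gives (\ref{eqn:main}).

Under $\mathcal{H}_0$, lowering $D$ cannot correct an error. Thus $\mathbf{e}^*$ is optimal for each $\mathbf{N}$. It does not depend on $\mathbf{N}$, so it is also optimal for a noise-agnostic adversary. Exchanging the labels gives the claim under $\mathcal{H}_1$.
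\end{IEEEproof}

\vspace*{0.2cm}
\begin{observation}
The same proof allows any noise distribution, any threshold for $D$, and a different convex cost $h_i$ in each coordinate. In particular, the attacker's budget need not be the one for which the defense was designed. Write
\begin{equation*}
\bm{\mu}=\frac{\bm{\mu}_0-\bm{\mu}_1}{2},\quad \bar{\bm{\mu}}=\frac{\bm{\mu}_0+\bm{\mu}_1}{2},\quad \mathbf{w}=g_\epsilon(\bm{\mu}).
\end{equation*}
The choice $h_i(x)=x^2$ gives the minimum distance rule. The choice $h_i(x)=(\mathbf{w}[i]/\bm{\mu}[i])x^2$, with $0/0=0$, gives $D(\mathbf{X})=4\mathbf{w}^T(\mathbf{X}-\bar{\bm{\mu}})$, which is the minimax rule. This recovers \cite[Obs.~1]{pmp}.
\end{observation}

\subsection{Comparison with the minimax classifier}
\label{sec:minimax}

For the rest of the binary analysis, we take equal priors and a fair coin for ties. Let $P_e$ be the error probability of the GLRT under the attack of Proposition~\ref{prop:worst}. By symmetry, it is the same under either hypothesis. Let $R^*$ be the smallest worst-case error probability of any classifier.

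\begin{proposition}
\label{prop:minimax}
If $r=\|\mathbf{w}\|>0$, then
\begin{equation}
Q(r/\sigma)=R^*\leq P_e\leq 2^{d/2}e^{-r^2/(2\sigma^2)}.
\label{eqn:sandwich}
\end{equation}
Hence $\ln P_e/\ln R^*\to1$ whenever $r^2/(d\sigma^2)\to\infty$, whether $d$ is fixed or growing.
\end{proposition}

\begin{IEEEproof}
Every admissible $\mathbf{u}$ satisfies
\begin{equation}
\mathbf{w}^T(\bm{\mu}+\mathbf{u})\geq\sum_i|\mathbf{w}[i]|\big(|\bm{\mu}[i]|-\epsilon\big)=r^2.
\label{eqn:margin}
\end{equation}
We first recall the evaluation of $R^*$ from~\cite{bhagoji}. By (\ref{eqn:margin}), the rule based on the sign of $\mathbf{w}^T(\mathbf{X}-\bar{\bm{\mu}})$ has error at most $Q(r/\sigma)$ under any attack. The admissible attacks $\pm(\mathbf{w}-\bm{\mu})$ move the means to $\bar{\bm{\mu}}\pm\mathbf{w}$, where the Bayes error is $Q(r/\sigma)$. Thus $R^*=Q(r/\sigma)$, and $R^*\leq P_e$ by Proposition~\ref{prop:worst}.

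Now assume $\mathcal{H}_0$, with any admissible attack $\mathbf{e}$. Taking $\mathbf{u}=\mathbf{e}$ in (\ref{eqn:min}) gives $C_0\leq\|\mathbf{N}\|^2$. Also, $C_1=\|\mathbf{v}\|^2$, where $\mathbf{v}=(\bm{\mu}+\mathbf{e})+(\bm{\mu}-\mathbf{u})+\mathbf{N}$ for some admissible $\mathbf{u}$. By (\ref{eqn:margin}),
\begin{equation*}
C_1\geq2\mathbf{w}^T\mathbf{v}-r^2\geq3r^2+2\mathbf{w}^T\mathbf{N}.
\end{equation*}
Therefore $C_1\leq C_0$ implies $2\|\mathbf{N}\|^2\geq\|\mathbf{N}+\mathbf{w}\|^2+2r^2$. Using this to bound the Gaussian density, we get
\begin{align}
P(C_1\leq C_0)&\leq\frac{e^{-r^2/(2\sigma^2)}}{(2\pi\sigma^2)^{d/2}}\int_{\mathbb{R}^d}e^{-\|\mathbf{n}+\mathbf{w}\|^2/(4\sigma^2)}\,d\mathbf{n}\nonumber\\
&=2^{d/2}e^{-r^2/(2\sigma^2)}.\label{eqn:pair}
\end{align}
The limit follows from $\ln Q(y)\sim-y^2/2$ as $y\to\infty$.
\end{IEEEproof}

In particular, $P_e\to0$ as $\sigma\to0$ whenever $\epsilon<\|\bm{\mu}\|_\infty$. Moreover, $P_e$ decays exponentially in $d$ if the per-coordinate SNR $r^2/(d\sigma^2)$ stays above a constant larger than $\ln2$.

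\subsection{Lindeberg's condition through slope bounds}
\label{sec:clt}

Consider $\mathcal{H}_0$ with the attack $\mathbf{e}^*$. Since $h$ is even, we may reverse the sign of the noise wherever $\bm{\mu}[i]<0$, and write $D=\sum_iC[i]$ with
\begin{equation*}
C[i]=h\big(N_i+2|\bm{\mu}[i]|-\epsilon\big)-h(N_i-\epsilon),
\end{equation*}
where the $N_i$ are independent $\mathcal{N}(0,\sigma^2)$ variables. The analysis in~\cite{pmp} also uses
\begin{equation*}
Y_i=(N_i+t_i)_+^2-N_i^2,\qquad t_i=2\big(|\bm{\mu}[i]|-\epsilon\big).
\end{equation*}
We have $Y_i\leq C[i]$, since $(y-\epsilon)_+^2\leq h(y)\leq(y+\epsilon)^2$.

To treat the two families together, let $(Z_i,\beta_i)$ stand for either
\begin{equation*}
\big(C[i],\ 2|\bm{\mu}[i]|\big)\quad\text{or}\quad\big(Y_i,\ \max(t_i,1)\big),
\end{equation*}
with $\bm{\mu}\neq\bm{0}$ in the first case. Let $m_i$ and $\rho_i^2$ be the mean and variance of $Z_i$, and set $s_d^2=\sum_i\rho_i^2$ and $\eta_d=\|\bm{\beta}\|_\infty/\|\bm{\beta}\|$. Lindeberg's condition requires that, for each $\delta>0$,
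\begin{equation*}
L_d(\delta)=\frac{1}{s_d^2}\sum_{i=1}^d\E\big[(Z_i-m_i)^2\mathbbm{1}_{\{|Z_i-m_i|\geq\delta s_d\}}\big]\to0
\end{equation*}
as $d\to\infty$. Here $\epsilon$ and $\sigma$ are fixed, while $\bm{\mu}$ may vary with $d$.

\begin{proposition}
\label{prop:clt}
For either family, Lindeberg's condition holds if and only if $\eta_d\to0$. Furthermore, for a constant $K$ depending only on $\epsilon$ and $\sigma$,
\begin{equation}
\sup_y\Big|P\Big(\sum_{i=1}^d(Z_i-m_i)\leq ys_d\Big)-\Phi(y)\Big|\leq K\eta_d.
\label{eqn:be}
\end{equation}
\end{proposition}

The proof is given in the Appendix. For $Z_i=C[i]$, (\ref{eqn:be}) shows that the estimate $P_e\approx Q(\sum_im_i/s_d)$ of~\cite{pmp} has additive error at most $K\|\bm{\mu}\|_\infty/\|\bm{\mu}\|$.

The verification in \cite[App.~A]{pmp} states no hypothesis on the means, but treats the moments as bounded constants and uses $s_d\to\infty$. Our proof shows that $\rho_i$ and $\beta_i$ agree up to constant factors, so these assumptions imply $\eta_d\to0$. Some hypothesis is needed: for $\bm{\mu}[i]=2^i$, the condition fails for both families.

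\section{Binary Examples and Discussion}
\label{sec:examples}

Proposition~\ref{prop:minimax} compares error exponents at high SNR, the regime considered in the body and conclusion of~\cite{pmp}. The abstract of~\cite{pmp} describes the equivalence in terms of growing dimension. We now show that neither the SNR requirement nor the logarithms can be dropped. Take $\epsilon=1$, and call a coordinate \emph{strong} if $\bm{\mu}[i]=2$ and \emph{weak} if $\bm{\mu}[i]=1/2$. As functions of the noise, their contributions to $D$ are
\begin{align*}
F_s(n)&=h(n+3)-h(n-1),\\
F_w(n)&=h(n)-h(n-1).
\end{align*}

\begin{observation}
For every fixed $\sigma>0$, there are bounded means for which $R^*\to0$ but $P_e\to1$ as $d\to\infty$.
\end{observation}

To see this, let $N\sim\mathcal{N}(0,\sigma^2)$. By symmetry,
\begin{equation*}
\E F_w(N)=\E\Big[h(N)-\frac{h(N-1)+h(N+1)}{2}\Big]<0,
\end{equation*}
since the bracket is nonpositive by convexity, and negative for $0<|N|<1$. Choose $p\in(0,1)$ so small that $p\,\E F_s(N)+(1-p)\E F_w(N)<0$. Make $\lfloor pd\rfloor$ coordinates strong and the others weak. The law of large numbers gives $P_e\to1$, while $r^2=\lfloor pd\rfloor$ gives $R^*\to0$. Thus the exponential decay in $d$ asserted in \cite[Sec.~IV-A]{pmp} needs an additional assumption, such as the one following Proposition~\ref{prop:minimax}.

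\begin{observation}
For $\bm{\mu}=(2,1/2)$, we have $\liminf_{\sigma\to0}P_e/R^*\geq(1+\sqrt2)/2>1$.
\end{observation}

Here $r=1$. The function $F_s$ is nondecreasing by (\ref{eqn:chord}) and equals $4+4n$ on $[-2,0]$, while $F_w(n)=-(-n)_+^2$ on $[-1,1]$. Condition on $N_2=\sigma z$ with $|\sigma z|\leq1$, and put $q=(-z)_+^2/4$. An error occurs if $N_1<-1+\sigma^2q$. This has probability $Q(1/\sigma-\sigma q)$, which is asymptotic to $e^qQ(1/\sigma)$ for fixed $z$. The claim follows from Fatou's lemma, since $e^q$ has mean $(1+\sqrt2)/2$ for standard Gaussian $z$.

\section{Multi-Class Hypothesis Testing}

Consider $M$ classes, with $\mathcal{H}_j$ true, and count an error whenever $C_k\leq C_j$ for some $k\neq j$. Let $\mathbf{e}_{jk}=-\epsilon\sign(\bm{\mu}_j-\bm{\mu}_k)$.

\head{Noise-aware adversary:}
By (\ref{eqn:main}), if any admissible attack achieves $C_k\leq C_j$, then so does $\mathbf{e}_{jk}$. As noted in~\cite{pmp}, it therefore suffices to try these $M-1$ attacks.

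\head{Noise-agnostic adversary:}
The heuristic of \cite[Obs.~3]{pmp} uses $\mathbf{e}_{jk}$ for the class $k\neq j$ minimizing $\|g_\epsilon((\bm{\mu}_j-\bm{\mu}_k)/2)\|$. Suppose that the minimum $r$ is positive. By (\ref{eqn:sandwich}), this attack causes an error with probability at least $Q(r/\sigma)$. By (\ref{eqn:pair}) and the union bound, no attack exceeds $(M-1)2^{d/2}e^{-r^2/(2\sigma^2)}$. The heuristic thus attains the worst-case error exponent as $\sigma\to0$.

\section{Conclusion}

The sign attack is worst-case for the GLRT because the cost is a sum of convex functions of the residuals and the attack is constrained separately in each coordinate. The breakpoints of the double-sided ReLU and the distribution of the noise play no role. Under this attack, the GLRT has the minimax error exponent at high SNR, although many weak coordinates can defeat it at a fixed noise level. It would be interesting to find a convex cost that avoids this failure while retaining the advantage of the GLRT under weaker attacks. Proposition~\ref{prop:worst} supplies the worst-case attack for every such design.

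\appendix[Proof of Proposition~\ref{prop:clt}]

Write $Z_i=F_i(N_i)$. Each $F_i$ is continuously differentiable, and there is a half-line $I$, independent of $i$ and $d$, such that
\begin{equation}
|F_i'(n)|\leq2\beta_i(1+|n|)\ \text{on }\mathbb{R},\qquad F_i'\geq2\beta_i\ \text{on }I.
\label{eqn:slope}
\end{equation}
Indeed, for $C[i]$ we have $F_i'(n)=2g_\epsilon(n-\epsilon+\beta_i)-2g_\epsilon(n-\epsilon)$. Since $g_\epsilon$ is $1$-Lipschitz and has slope one beyond $\epsilon$, we can take $I=[2\epsilon,\infty)$. For $Y_i$ we have $F_i'(n)=2\max(t_i,-n)$, and we can take $I=(-\infty,-1]$.

Let $N,N'$ be independent $\mathcal{N}(0,\sigma^2)$ variables, and set $W_i=|F_i(N)-F_i(N')|$. By (\ref{eqn:slope}) and the mean value theorem,
\begin{align*}
W_i&\geq2\beta_i|N-N'|\,\mathbbm{1}_{\{N,N'\in I\}},\\
W_i&\leq2\beta_i|N-N'|\,(1+|N|+|N'|).
\end{align*}
Taking moments and using Jensen's inequality, we obtain constants $k_1,k_2>0$, depending only on $\epsilon$ and $\sigma$, with
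\begin{align*}
\rho_i^2&=\tfrac12\E W_i^2\geq k_1\beta_i^2,\\
\rho_i^3&\leq\E|Z_i-m_i|^3\leq\E W_i^3\leq k_2\beta_i^3.
\end{align*}
It follows that
\begin{equation*}
\Lambda_d\triangleq s_d^{-3}\sum_i\E|Z_i-m_i|^3\leq k_2k_1^{-3/2}\eta_d.
\end{equation*}
Since $L_d(\delta)\leq\Lambda_d/\delta$, the condition $\eta_d\to0$ is sufficient. It is necessary because, for every $\delta>0$,
\begin{equation*}
k_1k_2^{-2/3}\eta_d^2\leq\max_i\rho_i^2/s_d^2\leq\delta^2+L_d(\delta).
\end{equation*}
Finally, the Berry--Esseen theorem~\cite[Sec.~XVI.5]{feller} states that, for any independent $Z_i$ with finite third moments and $s_d>0$, the left side of (\ref{eqn:be}) is at most $6\Lambda_d$. This proves (\ref{eqn:be}).\hfill\IEEEQED

\begin{thebibliography}{99}

\bibitem{szegedy}
C.~Szegedy, W.~Zaremba, I.~Sutskever, J.~Bruna, D.~Erhan, I.~Goodfellow, and R.~Fergus, ``Intriguing properties of neural networks,'' in \emph{Proc. ICLR}, 2014.

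\bibitem{goodfellow}
I.~J. Goodfellow, J.~Shlens, and C.~Szegedy, ``Explaining and harnessing adversarial examples,'' in \emph{Proc. ICLR}, 2015.

\bibitem{pmp}
B.~Puranik, U.~Madhow, and R.~Pedarsani, ``Generalized likelihood ratio test for adversarially robust hypothesis testing,'' arXiv:2112.02209, Dec. 2021.

\bibitem{pmp_conf}
B.~Puranik, U.~Madhow, and R.~Pedarsani, ``Adversarially robust classification based on GLRT,'' in \emph{Proc. IEEE ICASSP}, 2021, arXiv:2011.07835.

\bibitem{voracek}
V.~Vor\'a\v{c}ek and M.~Hein, ``Provably adversarially robust nearest prototype classifiers,'' in \emph{Proc. ICML}, 2022, arXiv:2207.07208.

\bibitem{wright}
E.~M. Wright, ``An inequality for convex functions,'' \emph{Amer. Math. Monthly}, vol.~61, pp. 620--622, 1954.

\bibitem{saumard}
A.~Saumard and J.~A. Wellner, ``Log-concavity and strong log-concavity: A review,'' \emph{Statistics Surveys}, vol.~8, pp. 45--114, 2014.

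\bibitem{bhagoji}
A.~N. Bhagoji, D.~Cullina, and P.~Mittal, ``Lower bounds on adversarial robustness from optimal transport,'' in \emph{Proc. NeurIPS}, 2019, arXiv:1909.12272.

\bibitem{dobriban}
E.~Dobriban, H.~Hassani, D.~Hong, and A.~Robey, ``Provable tradeoffs in adversarially robust classification,'' arXiv:2006.05161, 2020.

\bibitem{dan}
C.~Dan, Y.~Wei, and P.~Ravikumar, ``Sharp statistical guarantees for adversarially robust Gaussian classification,'' arXiv:2006.16384, 2020.

\bibitem{gjn}
A.~Goldenshluger, A.~Juditsky, and A.~Nemirovski, ``Hypothesis testing by convex optimization,'' arXiv:1311.6765, 2013.

\bibitem{wei}
Y.~Wei, M.~J. Wainwright, and A.~Guntuboyina, ``The geometry of hypothesis testing over convex cones: Generalized likelihood ratio tests and minimax radii,'' \emph{Ann. Statist.}, vol.~47, no.~2, pp. 994--1024, 2019.

\bibitem{feller}
W.~Feller, \emph{An Introduction to Probability Theory and Its Applications}, vol.~II, 2nd~ed. New York: Wiley, 1971.

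\end{thebibliography}

\end{document}
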